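# Joint Copositivity Detection by Simplicial Partition: An Exact Piecewise Yuan Lemma for Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite family of symmetric tensors is jointly copositive if its forms are never all negative at a nonnegative vector. On the whole space, Yuan's lemma certifies the analogous property of two quadratic forms by one convex combination, but the lemma fails on the orthant. We prove that it holds there piecewise, without any strictness or regularity assumption. Two symmetric $n\times n$ matrices are jointly copositive if and only if the standard simplex has a finite simplicial partition on each member of which some convex combination has nonnegative barycentric coefficients. Whatever the entries, $n^{O(n^2)}$ simplices suffice. If overlaps are allowed, $n^{O(n)}$ suffice, which is optimal up to the constant in the exponent.

The criterion extends to any number of quadratics whose Hessians span at most two dimensions, and it fails for three dimensions. For quadratic programs over a polytope whose objective and constraints satisfy this rank condition, linear programming bounds become exact on a finite partition precisely when an exact penalty exists. We also determine all orders, dimensions and family sizes, each at least two, for which the criterion is complete. For jointly copositive pairs of tensors with bounded entries, fixed order $m\ge3$ and fixed dimension $n\ge3$, we show that $O(\sigma^{-(n-2)/3})$ simplices suffice at tolerance $\sigma$. This is sharp for $n=3$.

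## 1 Introduction

Copositivity of a symmetric tensor means that its form is nonnegative on the nonnegative orthant [1]. Bundfuss and Dür [2] test this property for matrices by dividing the standard simplex until all barycentric coefficients are nonnegative. Chen, Huang and Qi [3] extended the method to tensors. These methods certify strictly copositive inputs, and they treat the boundary of the cone with a tolerance, as does the recent disjunctive method of [4]. Some nonnegative quartics have no such certificate at all [5], although a finitely convergent semidefinite test is available [6].

A lower bound for a problem with nonlinear constraints involves several forms: one must show that they are never all negative together. We call this joint copositivity. Its natural certificate is a convex combination of the forms. Yuan's lemma [7], a version of the S-lemma [8], says that two quadratic forms with nonnegative maximum on $\mathbb R^n$ have a positive semidefinite convex combination. The corresponding statement on the orthant is false. The forms $x_1(x_2-x_1)$ and $x_2(x_1-x_2)$ are jointly copositive, but every convex combination is negative at a coordinate vector.

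Earlier work has mostly sought extra conditions under which one combination is enough. Crouzeix, Martínez-Legaz and Seeger [9] characterized the pairs of matrices with a copositive convex combination, and [3, Theorem 3.3] carries the necessity part over to tensors. Hu, Li and Qi [10] proved a tensor Yuan lemma under sign conditions. Haeser [11] allowed many matrices spanning two dimensions, on the sum of a subspace and a ray; see also [12]. For trust region problems, exact relaxations are known with one linear constraint [13] or with non-intersecting ones [14], and further variants can be solved by enumerating faces [15]. For general nonconvex problems, partitioning removes the Lagrangian duality gap in the limit under suitable hypotheses [16]. This leaves a basic question: does a *finite* partition restore Yuan's lemma exactly?

We show that it does, with a number of simplices bounded in terms of the dimension alone. For strict inequalities, a finite partition exists by continuity, but that argument gives no uniform bound. In the boundary case the two negative regions may touch, and the combination must be chosen exactly. Our main tool is a decomposition of the negative set of a matrix pencil, built from generalized eigenvectors. We combine it with a connectedness argument in the multiplier, an idea that goes back to Yuan's proof.

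Section 2 fixes notation, and Section 3 gives the decomposition. Section 4 proves the exact criteria and determines their range of validity. Section 5 contains a finite algorithm, the application to quadratic programs, and the bound for higher orders. Section 6 gives lower bounds, and Section 7 concludes.

## 2 Preliminaries

Let $m,n\ge2$, and let $S_{m,n}$ be the space of real symmetric tensors of order $m$ and dimension $n$. The multilinear form of $\mathcal A\in S_{m,n}$ is written $\langle\mathcal A,u_1\circ\cdots\circ u_m\rangle$, and its value at $(x,\dots,x)$ is $\mathcal Ax^m$. The tensor of all ones is $\mathcal E$.

Put $H=\{x:\sum_i x_i=1\}$ and $S_0=H\cap\mathbb R^n_+$. Interiors of subsets of $H$ are taken in $H$. A simplicial partition of a polytope is a finite cover by simplices of the same dimension, contained in it, with disjoint relative interiors. Every polynomial of degree at most $m$ on $H$ equals $\mathcal Ax^m$ for a unique $\mathcal A$. Through barycentric coordinates, results on $S_0$ apply to every simplex.

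**Definition 2.1.** Tensors $\mathcal A_1,\dots,\mathcal A_k\in S_{m,n}$ are *jointly copositive* if $\max_i\mathcal A_ix^m\ge0$ for all $x\in\mathbb R^n_+$. An $(n-1)$-simplex $S=\operatorname{conv}\{u_1,\dots,u_n\}\subseteq S_0$ is *certified* if some convex combination $\mathcal A$ of the $\mathcal A_i$ satisfies
$$\langle\mathcal A,u_{i_1}\circ\cdots\circ u_{i_m}\rangle\ge0\quad\text{for all }i_1,\dots,i_m. \tag{2.1}$$
A finite family of certified simplices with union $S_0$ is a *certifying cover*. It is a *certifying partition* if the interiors are disjoint.

Whether a given simplex is certified is a linear feasibility problem. By multilinearity, (2.1) extends to all $m$-tuples of points of $S$. Hence subsimplices of a certified simplex are certified, and a certifying cover implies joint copositivity.

**Definition 2.2.** The *Hessian rank* of $A_1,\dots,A_k\in S_{2,n}$ is the dimension of the span of the Hessians of the functions $x^TA_ix$ on the affine space $H$.

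The first lemma treats one matrix. It is a simple use of first-order optimality, and we claim no novelty for it; see [17] for a related finite certificate.

**Lemma 2.1.** *Let $P\subset H$ be a $d$-dimensional polytope with at most $N$ facets, and suppose $x^TAx\ge0$ on $P$. Then $P$ has a partition into at most $N^d$ simplices, in each of which $u^TAv\ge0$ for all vertices $u,v$.*

*Proof.* The case $d=0$ is clear. Otherwise let $p$ minimize $x^TAx$ on $P$. Then $p^TAx\ge p^TAp\ge0$ for all $x\in P$. Partition each facet not containing $p$ by induction, and join the resulting simplices to $p$. ∎

With $A=0$, this also bounds the size of a simplicial partition of any polytope.

**Lemma 2.2.** *Given $L$ hyperplanes in $H$, there is a partition of $S_0$ into at most $(L+n)^{2(n-1)}$ simplices whose interiors avoid them. Consequently, a certifying cover with $r$ simplices yields a certifying partition with at most $(n(r+1))^{2(n-1)}$ simplices.*

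*Proof.* The hyperplanes cut $S_0$ into at most $(L+1)^{n-1}$ polytopes, each with at most $L+n$ facets. Apply Lemma 2.1 with $A=0$. For the second statement, use the $nr$ facet hyperplanes of the cover. Every new simplex then lies in a member of the cover. ∎

A certifying partition, possibly larger, can also be reached by edge bisections at suitable points. If one of these hyperplanes strictly separates two vertices of a simplex, split their edge where it crosses the hyperplane. Each child has one more vertex on that hyperplane. Treating the hyperplanes one at a time therefore gives a finite process.

## 3 The negative set of a matrix pencil

In this section $A,B\in S_{2,n}$ are arbitrary and $A_t=(1-t)A+tB$. A *box* is a product $K\times I$ of a nonzero polyhedral cone $K\subseteq\mathbb R^n_+$ and a closed interval $I\subseteq[0,1]$ of positive length. Its negative set is
$$U(K,I)=\{(x,t)\in K\times I:\ x^TA_tx<0\}.$$
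We first show that four directions provide descent for the whole pencil.

**Lemma 3.1.** *Let $K$ have dimension $d$ and at most $N$ facets. Then $K\times I$ is a union of at most $12$ boxes $K'\times I'$ with the following properties. The cone $K'$ has dimension $d$ and at most $N+2$ facets, and some nonzero $v\in\operatorname{span}K$ satisfies*
$$v^TA_tx\le0\quad\text{for all }(x,t)\in K'\times I'. \tag{3.1}$$

*Proof.* Let $\hat A,\hat B$ represent the two forms on $W=\operatorname{span}K$. The homogeneous polynomial $\det(\alpha\hat B-\beta\hat A)$ has a complex zero $(\alpha,\beta)\ne(0,0)$. A corresponding kernel vector gives a nonzero $w\in W+\mathrm iW$ and a real-linear map $z:W\to\mathbb C$ with $w^TAx=\alpha z(x)$ and $w^TBx=\beta z(x)$ on $W$. Thus
$$w^TA_tx=c(t)z(x),\qquad c(t)=(1-t)\alpha+t\beta .$$
Multiplying $w$ and $z$ by $1+\mathrm i$ if necessary, we may assume that $\operatorname{Re}w$ and $\operatorname{Im}w$ are both nonzero.

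Divide $K$ into at most four $d$-dimensional cones according to the signs of $\operatorname{Re}z$ and $\operatorname{Im}z$. Divide $I$ into at most three intervals according to the signs of $\operatorname{Re}c$ and $\operatorname{Im}c$. On each resulting box, $z$ and $c$ each stay in a closed quadrant. Their product therefore stays in a closed half-plane bounded by a coordinate axis. Choose $\omega\in\{\pm1,\pm\mathrm i\}$ with $\operatorname{Re}(\omega c(t)z(x))\le0$ on the box. Then $v=\operatorname{Re}(\omega w)$ is nonzero and satisfies (3.1). ∎

**Theorem 3.1.** *Let $K$ have dimension $d$ and at most $N$ facets. Then $K\times I$ is a union of at most $(12(N+d))^{d-1}$ boxes $C\times J$ such that*

**(i)** *$C$ has dimension $d$ and at most $d(N+d)$ facets;*

**(ii)** *$U(C,J)$ is empty or lies in one path component of $U(K,I)$.*

*Proof.* We use induction on $d$. If $K$ is a ray, then $U(K,I)$ is empty or is the product of an open ray and an interval, so one box suffices.

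Let $d\ge2$, and take $K'\times I'$ and $v$ from Lemma 3.1. If $t\in I'$, $\rho\ge0$ and $x,x+\rho v\in K'$, then
$$(x+\rho v)^TA_t(x+\rho v)-x^TA_tx=\rho\,v^TA_t\big(x+(x+\rho v)\big)\le0. \tag{3.2}$$
If $v^TA_tx$ vanishes identically on $K'\times I'$, both $v$ and $-v$ satisfy (3.1). In that situation we choose the sign so that $v\notin K'$, which is possible because $K'$ is pointed.

*Case 1: $v\notin K'$.* For every $x\in K'$, the ray $x+\rho v$ leaves $K'$ through a facet $F$ whose inequality $h\ge0$ has $h(v)<0$. The exit point is
$$\pi_F(x)=x-\frac{h(x)}{h(v)}\,v,$$
which is linear in $x$. Each such $F$ has dimension $d-1$ and at most $N+1$ facets. Apply the induction hypothesis to $F\times I'$. For every resulting box $C'\times J$, put
$$C=\{x\in K':\pi_F(x)\in C'\}.$$
The boxes $C\times J$ cover $K'\times I'$, and there are at most $(N+2)(12(N+d))^{d-2}$ of them.

The cone $C$ contains $C'$ and the points $y-\varepsilon v$ with $y\in\operatorname{relint}C'$ and $\varepsilon>0$ small. So it has dimension $d$. It has at most $N+2+(d-1)(N+d)\le d(N+d)$ facets. By (3.2), every $(x,t)\in U(C,J)$ is joined to $(\pi_F(x),t)\in U(C',J)$ by a segment in $U(K,I)$. This proves (ii).

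*Case 2: $v\in K'$.* We keep the box $K'\times I'$ and show that any two points of its negative set are joined within that set. The function $v^TA_tx$ is nonpositive on the box, is not identically zero, and is affine in each of $x$ and $t$. It is therefore negative on the relative interior of the box.

After moving the two points along short segments in $U(K',I')$, we may assume that both lie in this relative interior. Let $L$ be the segment between them. For some $\delta>0$ we have $v^TA_tx\le-\delta$ on $L$. Also $v^TA_tv\le0$ by (3.1). Hence $L+(\rho v,0)\subset U(K',I')$ for large $\rho$. By (3.2), each of the two points is joined to its translate within $U(K',I')$.

Summing over the at most $12$ boxes gives the stated count. ∎

For a simplicial cone of dimension $n$, Theorem 3.1 gives at most
$$M=(24n)^{n-1}$$
boxes, and their cones have at most $2n^2$ facets.

## 4 Exact criteria based on simplicial partition

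We can now prove the piecewise Yuan lemma.

**Theorem 4.1.** *For $A,B\in S_{2,n}$, the following are equivalent.*

**(i)** *$A$ and $B$ are jointly copositive.*

**(ii)** *They have a certifying cover with at most $(7n)^{4(n-1)}$ simplices.*

**(iii)** *They have a certifying partition.*

*The partition can be chosen with $n^{O(n^2)}$ simplices, where the implied constant is absolute.*

*Proof.* By Section 2, it suffices to prove that (i) implies (ii). Let $U=U(\mathbb R^n_+,[0,1])$. At every $(x,t)\in U$, at least one of $x^TAx$ and $x^TBx$ is negative, and by (i) exactly one is. Thus $U$ is the disjoint union of the relatively open sets
$$U_A=\{(x,t)\in U:x^TAx<0\},\qquad U_B=\{(x,t)\in U:x^TBx<0\}.$$
No box of Theorem 3.1 meets both. Give each box type $A$ or type $B$, so that boxes of type $A$ miss $U_B$ and boxes of type $B$ miss $U_A$. Form the following list of pairs $(D,t)$:

- **(a)** $(C,0)$, for each box $C\times J$ of type $B$ with $0\in J$;
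- **(b)** $(C,1)$, for each box $C\times J$ of type $A$ with $1\in J$;
- **(c)** $(C\cap C',t)$, for each two boxes $C\times J$ and $C'\times J'$ of different types with $J\cap J'\neq\emptyset$, using one $t\in J\cap J'$.

In every case $x^TA_tx\ge0$ on $D$. In (a), a negative value would give a point of $U_A$ in a box of type $B$, and (b) is symmetric. In (c), the point $(x,t)$ belongs to neither $U_A$ nor $U_B$.

The cones $D$ cover $\mathbb R^n_+$. Indeed, fix $x$, and let $T_A$ and $T_B$ be the sets of $t$ for which $(x,t)$ lies in a box of the respective type. They are closed and cover $[0,1]$. If $0\in T_B$ or $1\in T_A$, then (a) or (b) covers $x$. Otherwise both sets are nonempty. They then intersect, and (c) covers $x$.

There are at most $M^2$ cones $D$, each with at most $4n^2$ facets. The full-dimensional ones still cover, because their union is closed and dense. Applying Lemma 2.1 to $A_t$ on $D\cap S_0$ gives a certifying cover of size at most
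$$M^2(4n^2)^{n-1}=(2304n^4)^{n-1}\le(7n)^{4(n-1)}.\qquad∎$$

The next theorem allows any number of quadratic functions, with arbitrary affine parts. The interval of multipliers is replaced by a closed polygonal curve.

**Theorem 4.2.** *Let $A_1,\dots,A_k\in S_{2,n}$ have Hessian rank at most two. They are jointly copositive if and only if they have a certifying partition. In that case there are a certifying cover of size $(kn)^{O(n)}$ and a certifying partition of size $(kn)^{O(n^2)}$, with absolute implied constants.*

*Proof.* Assume joint copositivity, and put $q_i(x)=x^TA_ix$ on $H$. The rank condition gives
$$q_i(x)=a_i^T\Phi(x)+\ell_i(x),$$
where $\Phi:H\to\mathbb R^2$ is quadratic, $a_i\in\mathbb R^2$, and $\ell_i$ is affine. By Lemmas 2.1 and 2.2, it suffices to cover $S_0$ by $(kn)^{O(n)}$ polytopes with at most $4n^2$ facets, on each of which some convex combination of the $q_i$ is nonnegative.

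Append the four functions $\pm\Phi_1-R$ and $\pm\Phi_2-R$, with $R$ so large that they are negative on $S_0$. This is harmless. A nonnegative convex combination must involve an original function, and it stays nonnegative when the appended terms are deleted.

*Step 1: linear cuts.* A *circuit* is a nonzero vector $\gamma$ of minimal support with $\sum_i\gamma_ia_i=0$. Its support has at most three elements, so there are $O(k^3)$ circuits up to scaling. Each function $\ell_\gamma=\sum_i\gamma_iq_i$ is affine. By Lemma 2.2, divide $S_0$ into $(kn)^{O(n)}$ simplices on whose interiors every $\ell_\gamma$ has constant sign, possibly zero. Fix one such simplex $S$.

If $\ell_\gamma\ge0$ on $S$ for some circuit $\gamma\ge0$, we are done with $S$. Suppose there is no such circuit. Every nonzero nonnegative dependence among the $a_i$ is a sum of nonnegative circuits. By the theorem of the alternative for strict linear inequalities, the set
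$$N(x)=\{y\in\mathbb R^2:\ a_i^Ty+\ell_i(x)<0\text{ for all }i\}$$
is therefore nonempty for every $x\in\operatorname{int}S$. It is a bounded open polygon, and joint copositivity says that $\Phi(x)\notin N(x)$.

*Step 2: a curve of multipliers.* Fix $x_0\in\operatorname{int}S$. Renumber so that constraints $1,\dots,p$ define the edges of $N(x_0)$ in counterclockwise order, and read edge indices modulo $p$. Let $y_j(x)$ be the point where constraints $j$ and $j+1$ are equalities. It depends affinely on $x$.

For any $i$, write $a_i=\alpha a_j+\beta a_{j+1}$. Then
$$a_i^Ty_j(x)+\ell_i(x)=(\ell_i-\alpha\ell_j-\beta\ell_{j+1})(x).$$
This function is zero or is some $\ell_\gamma$. It is nonpositive at $x_0$, hence on $\operatorname{int}S$. So $y_j(x)\in\overline{N(x)}$ for all $x\in\operatorname{int}S$.

For $t=j+s$ with $j\in\mathbb Z$ and $s\in[0,1]$, define
$$a(t)=(1-s)a_j+sa_{j+1},\qquad Q_t=(1-s)q_j+sq_{j+1}.$$
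The vector $a(t)$ turns counterclockwise, and a continuous choice $\theta(t)$ of its argument is an increasing homeomorphism of $\mathbb R$. The function $a(t)^Ty$ attains its maximum over $\overline{N(x)}$ at $y_j(x)$. Hence
$$Q_t(x)=\min_{y\in\overline{N(x)}}a(t)^T(\Phi(x)-y). \tag{4.1}$$
It also follows that $\overline{N(x)}$ is the convex hull of the $y_j(x)$. Their average $c(x)$ therefore lies in $N(x)$. The nonzero vector $\Phi(x)-c(x)$ has a continuous argument $\varphi(x)$ on the convex set $\operatorname{int}S$.

Consider the vectors $a$ with $a^T(\Phi(x)-y)\ge0$ for all $y\in N(x)$. They form a closed convex cone, which is nonzero by separation. Its nonzero members satisfy $a^T(\Phi(x)-c(x))>0$, because $N(x)$ is open. By (4.1),
$$T(x)=\{t:\ |\theta(t)-\varphi(x)|\le\pi/2,\ Q_t(x)\ge0\}$$
is thus a nonempty compact interval. The map $T$ is locally bounded and has closed graph over $\operatorname{int}S$.

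*Step 3: change of type.* Let $U=\{(x,t)\in S\times\mathbb R:Q_t(x)<0\}$. Its points with $x\in\operatorname{int}S$ split into sets $U_-$ and $U_+$, according as $t$ lies to the left or to the right of $T(x)$. Both sets are open, by the two properties of $T$ just noted.

No path in $U$ joins $U_-$ to $U_+$. Otherwise a slight contraction of its $x$-coordinate towards $x_0$ would give such a path inside $U_-\cup U_+$. The same contraction shows that every path component of $U$ meets $U_-\cup U_+$. So every path component has a well-defined type, $-$ or $+$.

Apply Theorem 3.1 to the cone over $S$ and each of the $p$ pairs $q_j,q_{j+1}$. Intersect the cones with $H$ and extend periodically in $t$. We get a locally finite cover of $S\times\mathbb R$ by sets $P\times J$, involving at most $pM$ polytopes $P$. Each set either misses $U$ or meets exactly one path component, whose type it inherits.

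Fix $x\in\operatorname{int}S$. If some $P\times J$ with $x\in P$ misses $U$, then $Q_t\ge0$ on $P$ for $t\in J$. Otherwise all these sets have types. Both types occur, because $Q_t(x)<0$ when $\theta(t)=\varphi(x)\pm\pi$. Since $\mathbb R$ is connected, some $(x,t)$ lies in two sets $P\times J$ and $P'\times J'$ of different types. Their intersection misses $U$, so $Q_t\ge0$ on $P\cap P'$.

Thus at most $(pM)^2$ suitable polytopes cover $\operatorname{int}S$. Being closed, they cover $S$. As $p\le k+4$, the bounds follow. ∎

We now determine when the criterion is complete without any structural assumption.

**Theorem 4.3.** *Let $m,n,k\ge2$. Every jointly copositive family of $k$ tensors in $S_{m,n}$ has a certifying partition if and only if*
$$n=2,\qquad\text{or}\quad (m,k)=(2,2),\qquad\text{or}\quad (m,n)=(2,3).$$
*In all other cases the conclusion fails even if (2.1) is weakened to $\mathcal Ax^m\ge0$ on $S$. Moreover, Theorem 4.2 fails for Hessian rank three.*

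*Proof.* The case $(m,k)=(2,2)$ is Theorem 4.1. In the other two positive cases we may assume that no tensor is zero.

*The case $n=2$.* Cut the segment $S_0$ at all zeros of the forms. On the interior of each piece, one form is positive. In barycentric coordinates it is a monomial times a strictly copositive form. By uniform continuity, the second factor has positive coefficients on all sufficiently short subsegments (compare [3, Theorem 4.3]). The product has nonnegative coefficients there.

*The case $(m,n)=(2,3)$.* Take any orthonormal coordinates $(\xi,\eta)$ on $H$ centered at a point of $S_0$. Consider the triangle $\Delta_\varepsilon=\{0\le\xi\le\varepsilon,\ 0\le\eta\le\varepsilon\xi\}$. For small $\varepsilon$, either it lies in $S_0$ or its interior misses $S_0$. We show that in the first case it has a certifying partition when $\varepsilon$ is small enough.

Put $\eta=u\xi$ with $0<u,\xi<\varepsilon$. Each quadratic takes the form
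$$q=c_0+c_1\xi+c_2u\xi+\xi^2w(u),$$
where $w$ is a polynomial. For small $\varepsilon$ it has constant sign, unless $c_0=c_1=0\ne c_2$. In that case
$$q=c_2u\xi^2\big(1/\xi-r(u)\big),\qquad r(u)=-w(u)/(c_2u).$$
For small $\varepsilon$, the finitely many rational functions $r$ are totally ordered on $(0,\varepsilon)$. Among these exceptional quadratics with $c_2>0$, one therefore has the largest nonnegativity set, and the same holds for $c_2<0$. So at most two of the quadratics already have nonnegative maximum on $\Delta_\varepsilon$, and Theorem 4.1 applies.

By compactness of the circle of directions, finitely many such triangles cover a neighborhood of the center. By compactness of $S_0$, we obtain a certifying cover, and Lemma 2.2 gives a partition.

For the negative cases, let $x(s)=(1,s,\dots,s^{n-1})$ with $s>0$. This curve meets each linear hyperplane finitely often. Given any finite cover of $S_0$ by simplices, all but finitely many $x(s)$ therefore lie in the interior of the cone over a member. Larger values of $k$ are handled by repeating a tensor.

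*The case $m\ge3$, $n\ge3$.* Put $q_1=x_1x_3-x_2^2$, and take the jointly copositive pair
$$\mathcal Ax^m=x_1^{m-2}q_1(x),\qquad \mathcal Bx^m=-x_2^{m-2}q_1(x). \tag{4.2}$$
A convex combination equals $\big((1-t)x_1^{m-2}-tx_2^{m-2}\big)q_1$. The first factor vanishes at $x(s)$ for at most one $s>0$, while $q_1$ changes sign near every $x(s)$. So no finite cover works.

*The case $m=2$, $n\ge4$, $k\ge3$.* Take $q_1$ as above, $q_2=x_2x_3-x_1x_4$ and $q_3=x_2x_4-x_3^2$. They are jointly copositive, because
$$x_3q_1+x_2q_2+x_1q_3=0. \tag{4.3}$$
All three vanish on the curve. The cone over some member of the cover contains infinitely many $x(s)$ in its interior. If $\sum_i\lambda_iq_i\ge0$ on that cone, its gradient vanishes at those points. The derivative in $x_4$ gives $\lambda_3s-\lambda_2=0$ for infinitely many $s$, so $\lambda_2=\lambda_3=0$. The derivative in $x_3$ then gives $\lambda_1=0$, a contradiction. By Theorem 4.2, this family has Hessian rank exactly three. ∎

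## 5 Detection algorithm and applications

The proof of Theorem 4.1 gives the following procedure in exact arithmetic.

> **Algorithm 5.1. Test whether two symmetric matrices are jointly copositive**
>
> **Input:** $A,B\in S_{2,n}$.
>
> 1. Construct the boxes of Theorem 3.1 for $\mathbb R^n_+\times[0,1]$.
> 2. For each box $C\times J$, minimize $x^TA_tx$ over $x\in C\cap S_0$ and the two endpoints $t$ of $J$. Assign type $A$ if the minimum is negative and the minimizer found has $x^TAx<0$. Otherwise assign type $B$.
> 3. Form the pairs $(D,t)$ of (a)–(c) with $\dim D=n$.
> 4. If $x^TA_tx$ has a negative minimum on $D\cap S_0$ for some pair, return "not jointly copositive".
> 5. Otherwise apply Lemma 2.1 to every pair, and return "jointly copositive" together with the simplices.

**Theorem 5.1.** *Algorithm 5.1 answers correctly on every input. It solves $n^{O(n)}$ generalized eigenvector problems and $n^{O(n)}$ quadratic programs over polytopes with at most $4n^2$ facets.*

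*Proof.* The covering argument in Theorem 4.1 holds for any assignment of types. So the output of Step 5 is always a certifying cover.

Suppose that the pair is jointly copositive. Since $x^TA_tx$ is affine in $t$, Step 2 finds a point of $U$ in every box that meets $U$. The types are therefore those required in the proof of Theorem 4.1, and Step 4 does not reject. The counts follow from Theorem 3.1 and Lemma 2.1. ∎

Each of these quadratic programs can be solved by enumerating faces. We make no claim about bit complexity.

Next, let $P\subset\mathbb R^d$ be a full-dimensional polytope with $N$ facets, and let $q_0,\dots,q_k$ be polynomials of degree at most two. Consider the feasible problem
$$v^*=\min\{q_0(x):\ x\in P,\ q_1(x)\le0,\dots,q_k(x)\le0\}. \tag{5.1}$$
For a simplex $S\subseteq P$, let $A_j^S$ be the matrix of $q_j$ in barycentric coordinates. The number
$$\beta(S)=\sup_{\mu\ge0}\ \min_{a,b}\Big(A_0^S+\sum_{j=1}^k\mu_jA_j^S\Big)_{ab}$$
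is the value of a linear program. It is at most the Lagrangian dual bound on $S$.

**Theorem 5.2.** *Suppose the Hessians of $q_0,\dots,q_k$ span at most two dimensions. Then the following are equivalent.*

**(i)** *$P$ has a simplicial partition with $\beta(S)\ge v^*$ for every member $S$.*

**(ii)** *There is $\rho\ge0$ with $q_0+\rho\max\{0,q_1,\dots,q_k\}\ge v^*$ on $P$.*

*When they hold, $N^d((k+1)(d+1))^{O(d^2)}$ simplices suffice, independently of $\rho$ and of the coefficients. They hold whenever each optimal $x^*$ admits $y\in P$ with $\nabla q_j(x^*)^T(y-x^*)<0$ for all active constraints $q_j$.*

*Proof.* Under (i), each $S$ has a multiplier $\mu\ge0$ with $q_0+\sum_j\mu_jq_j\ge v^*$ on $S$. Take $\rho$ to be the largest of the sums $\sum_j\mu_j$.

Under (ii), the functions $q_0-v^*$ and $q_0-v^*+\rho q_j$, $1\le j\le k$, have nonnegative maximum on $P$. Their convex combinations have the form $q_0-v^*+\sum_j\mu_jq_j$ with $\mu\ge0$. Divide $P$ into at most $N^d$ simplices and apply Theorem 4.2 on each.

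The last statement is the usual exact penalty argument. Put $e=\max\{0,q_1,\dots,q_k\}$. If (ii) fails, there are $x_l\in P$ with $q_0(x_l)+l\,e(x_l)<v^*$. Then $0<e(x_l)\to0$, and along a subsequence $x_l$ tends to an optimal $x^*$. For a large constant $c$ and all large $l$, the point $x_l+c\,e(x_l)(y-x_l)$ is feasible. Its objective value is $q_0(x_l)+O(e(x_l))<v^*$, a contradiction. ∎

For example, (i) holds for every quadratic objective over a polytope intersected with any number of Euclidean balls, provided some point of the polytope is interior to all the balls.

The rank condition cannot be relaxed to three. With the forms in (4.3) and $n=4$, minimize $q_3$ subject to $q_1,q_2\le0$ on a small simplex around the barycenter of $S_0$. Identity (4.3) gives $v^*=0$ and (ii), while the proof of Theorem 4.3 excludes (i).

For higher orders, Theorem 4.3 shows that a tolerance is unavoidable. As in [3], we add $\sigma\mathcal E$. Because the bound in Theorem 4.1 does not depend on the entries, it can be applied to quadratic Taylor polynomials.

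**Theorem 5.3.** *Let $m,n\ge3$, and let $\mathcal A,\mathcal B\in S_{m,n}$ be jointly copositive with entries in $[-1,1]$. For $0<\sigma\le1$, the pair $\mathcal A+\sigma\mathcal E$, $\mathcal B+\sigma\mathcal E$ has a certifying partition with at most $c(m,n)\,\sigma^{-(n-2)/3}$ simplices.*

*Proof.* All constants depend only on $m$ and $n$. Identify $H$ with $\mathbb R^d$ through the first $d=n-1$ coordinates. For a polynomial $p$ of degree at most $m$, let $p[u_1,\dots,u_m]$ denote the multilinear form of its tensor. This is the unique symmetric multiaffine function with diagonal $p$, so it commutes with affine changes of variables. Equivalence of norms gives $c_1\ge1$ such that, for every cube $Q$,
$$|p[u_1,\dots,u_m]|\le c_1\max_Q|p|\qquad(u_1,\dots,u_m\in Q). \tag{5.2}$$
Call $Q$ *flat* for $p$ if $c_1\max_Q|p-b|<|b|$, where $b$ is the value at its center. Then all the numbers $p[u_1,\dots,u_m]$ with $u_i\in Q$ have the sign of $b$.

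We claim that for $p\ne0$, only $O(h^{1-d})$ dyadic cubes of side $h$ in $[0,1]^d$ are not flat. On such a cube, $\max_Q|p|=O(hG)$, where $G=\max_i\max_Q|\partial_ip|$. Equivalence of norms bounds the second derivatives by $O(G/h)$. So some $|\partial_ip|$ is at least $G/2$ on a fixed fraction of $Q$, and there
$$|p|\le c_2h\,|\partial_ip|.$$
On almost every line parallel to the $i$-th axis, $p$ is a nonzero polynomial. Its logarithmic derivative shows that the last inequality can hold only within distance $c_2mh$ of one of its complex roots. The inequality therefore holds on a subset of $[0,1]^d$ of volume $O(h)$, which proves the claim.

Let $f=\mathcal Ax^m+\sigma$ and $g=\mathcal Bx^m+\sigma$. If either is identically zero, $S_0$ is already certified. Otherwise subdivide $[0,1]^d$ dyadically. Stop when a cube is flat for both functions, or when its side is at most $c_3\sigma^{1/3}$, for a small constant $c_3$. Since $d\ge2$, the claim gives $O(\sigma^{-(d-1)/3})$ final cubes. Divide each full-dimensional $Q\cap S_0$ into a bounded number of simplices.

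If $Q$ is flat for both functions, these simplices are certified, since $\max\{f,g\}\ge\sigma$ on $S_0$. Otherwise, the quadratic Taylor polynomials $f_2,g_2$ at the center approximate $f,g$ on $Q$ within $\sigma/(2c_1)$, by the choice of $c_3$. So $f_2-\sigma/2$ and $g_2-\sigma/2$ have nonnegative maximum on $Q\cap S_0$.

Theorem 4.1 now gives a bounded number of simplices, on each of which some $p=(1-t)f_2+tg_2-\sigma/2$ has nonnegative quadratic coefficients. Its coefficients of order $m$ are also nonnegative, since they arise by multiplying by a power of the sum of the barycentric coordinates. By (5.2), the coefficients of $(1-t)f+tg-p$ are at least $\sigma/2-\sigma/2=0$. Hence these simplices are certified. ∎

## 6 Examples

The following examples give lower bounds on the size of certificates.

**Example 6.1** (the cover size $n^{O(n)}$ is optimal up to the constant in the exponent). Let $d=\lfloor n/2\rfloor$, and let $A=B$ have the form
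$$\sum_{i=2}^d(x_i+x_{d+i}-x_1-x_{d+1})^2+\sum_{i>2d}x_i^2 .$$
Its zero set $Z$ in $S_0$ is a $d$-cube. In a certified simplex $S$, a zero can have positive barycentric weight only at vertices that are themselves zeros. Since $Z$ is convex, $S\cap Z$ is empty or a face of $S$. A certifying cover thus covers $Z$ by simplices contained in $Z$.

By the classical estimate from Hadamard's inequality, each of these simplices occupies at most the fraction $d^{d/2}/d!$ of the cube. The cover therefore has at least $d!/d^{d/2}=n^{n/4-o(n)}$ members.

**Example 6.2** (exponentially many multipliers can be necessary on a polytope). Let $q(u)=u_1u_3-u_2^2$. Let $P$ consist of the points $(u,b^1,\dots,b^d)$ with $u$ in the standard triangle and $0\le b^i\le u$. This polytope has $O(d)$ facets. On $P$, define the quadratics
$$f=q(u)+\sum_{i=1}^d2^{i-1}\big(q(b^i)+3\|b^i\|_1\|u-b^i\|_1\big),\qquad g=-q(u).$$
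Suppose $q(u)>0$, and write $b=b^i$ and $a=u-b$. If $\|b\|_1\le\|a\|_1$, then $q(b)\ge-\|a\|_1\|b\|_1$. Otherwise $q(b)\ge q(u)-3\|a\|_1\|b\|_1$. Hence $\max\{f,g\}\ge0$ on $P$.

For $v\in\{0,1\}^d$, consider the triangle given by $b^i=v_iu$. On it $f=c_vq(u)$, where $c_v=1+\sum_i2^{i-1}v_i$. In any finite cover of $P$ by polytopes, some member contains points of this triangle with both signs of $q$. If $(1-t)f+tg\ge0$ on that member, then $t=c_v/(1+c_v)$. So $2^d$ different multipliers are needed, even if nonnegativity on the pieces is tested exactly.

**Example 6.3** (Theorem 5.3 is sharp for $n=3$). Take the pair (4.2), and suppose its perturbation by $\sigma\mathcal E$ has a certifying cover with $r$ triangles. The cone over each triangle is given by three inequalities $\ell_j\ge0$ with unit coefficient vectors. It meets the curve $x(s)=(1,s,s^2)$, $1\le s\le2$, in at most seven intervals. So some cone contains $x(J)$ for an interval $J$ of length $h\ge1/(7r)$.

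Let $t$ be its multiplier, and put $w(s)=1-t-ts^{m-2}$. With constants depending only on $m$, we have $\max_J\ell_j(x(s))=\Omega(h^2)$ and $\max_J|w|=\Omega(h)$. A polynomial of bounded degree has absolute value at least a fixed multiple of its maximum on four fifths of $J$. Hence some $s\in J$ satisfies $\ell_j(x(s))\ge ch^2$ for all $j$ and $|w(s)|\ge ch$, where $0<c\le1$ is constant.

Both points $x(s)\pm ch^2e_3$ lie in the cone. At one of them the perturbed combination is at most $-c^2h^3+8^m\sigma$. This must be nonnegative, so $r=\Omega(\sigma^{-1/3})$.

## 7 Conclusions

Yuan's lemma holds on the orthant after a simplicial partition whose size is bounded in terms of the dimension alone, and the certificate on each simplex is a linear feasibility problem. The result extends to families of Hessian rank two, with a bound depending also on the number of forms. It gives exact linear programming bounds for the corresponding quadratic programs whenever an exact penalty exists. Exactness fails in general for Hessian rank three and for pairs of tensors with $m,n\ge3$.

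Two quantitative questions remain open: whether $n^{O(n)}$ simplices suffice for a partition as well as for a cover, and whether the exponent in Theorem 5.3 is optimal for $n\ge4$.
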